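\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\iid}{\overset{\mathrm{iid}}{\sim}}

\begin{document}

\title{Predictive Inference with Cross-Validated Kernel Density Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling repeatedly from a kernel density estimate and refitting it produces a posterior distribution in the sense of Bayesian predictive inference. Existing theory fixes the bandwidths in advance. We analyze the fully automatic rule, in which least-squares cross-validation selects the bandwidth at every step, for normal scale mixture kernels on $\R^d$ with bounded density and finite variance. From any initial sample of two or more points without ties, the predictive distributions converge weakly almost surely and the bandwidth is asymptotic to a random multiple of $n^{-1/\gamma}$. The exponent $\gamma<d+4$ solves an explicit equation and does not depend on the data. If $\gamma<d$, the limit is singular, with Hausdorff dimension $\gamma$. If $\gamma>d$, the limit has a density, and for bounded true densities with a finite mean the posterior contracts in $L^2$ at the minimax rate, adaptively over Sobolev smoothness up to two. For the Gaussian kernel the limit has a density exactly when $d\le4$. For the Laplace kernel on the line $\gamma=2$, so cross-validation finds the bandwidth rate that makes this kernel a coherent predictive rule.
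\end{abstract}

\section{Introduction}\label{sec-intro}

In Bayesian predictive inference, the observed data are continued by simulation: $X_{n+1}$ is drawn from a predictive distribution $P_n$ fitted to $X_{1:n}$. When $P_n$ has an almost sure weak limit $P$, the law of $P$ given the data serves as a posterior \citep{fong2023,fortini2025}. The hope is that an estimator which a statistician already trusts can be turned into a posterior in this way, with no further modeling.

The kernel density estimator (KDE) is a basic test of this hope. For a probability density $K$ on $\R^d$, put $K_h(x)=h^{-d}K(x/h)$ and
\begin{align*}
f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),
\end{align*}
and let $P_n$ have density $f_{n,h_n}$. Under a regularity condition, \citet{west1991} showed that among symmetric kernels on the line, $P_n$ is a martingale only for the Laplace kernel with $h_n=cn^{-1/2}$. \citet{battiston2025} obtained convergence for a recursive variant with rapidly decreasing bandwidths. \citet{hilbert2026} proved that $P_n$ converges for deterministic bandwidths $h_n=O(n^{-\delta})$ and kernels with a finite mean, and that the limit has compact support under a further moment condition. For $h_n=cn^{-\delta}$, \citet{hilbertetal2026} gave conditions for absolute continuity of the limit and uniform convergence of the densities.

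These theorems take the bandwidths as given. The KDE that is used in practice chooses its bandwidth from the data, and this is the source of its ability to adapt to unknown smoothness. A classical choice is least-squares cross-validation \citep{rudemo1982,bowman1984}:
\begin{align}\label{eq-cv}
h_n\in\operatorname*{arg\,min}_{h>0}\CV_n(h),\qquad
\CV_n(h)=\int f_{n,h}^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).
\end{align}
It is asymptotically optimal for independent data \citep{hall1983,stone1984}. Inside a predictive rule it creates feedback. The bandwidth sets the scale on which new points cluster around old ones, and these clusters determine later bandwidths. The theory for independent data does not apply, and it is not evident that $h_n$ even tends to zero.

We determine the behavior of this process for normal scale mixture kernels with bounded density and finite variance, starting from any sample without ties. The process converges, and $n^{1/\gamma}h_n$ has a positive finite limit for an explicit exponent $\gamma$ that depends only on $K$ and $d$. This exponent gives the exact Sobolev regularity of $P$. When $\gamma>d$, the posterior has no tuning parameter other than the kernel, and it contracts at the rate of the best bandwidth for every bounded true density with a finite mean. When $\gamma<d$, almost every posterior draw is singular. The Gaussian kernel is in the first case for $d\le4$ and in the second for $d\ge5$. We know of no earlier convergence or contraction theorem for predictive resampling with a cross-validated bandwidth.

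With prescribed step sizes of order $n^{-\delta}$, the dimension $\min(d,1/\delta)$ was found for closely related point processes by \citet{darling2018} and, through spanning tree lengths, by \citet{frieze2025}. Here the main task is to find which $\delta$ the process selects. KDEs with prescribed bandwidths also appear in work on models retrained on their own output \citep{fu2024,kazdan2024}. Our proof rests on the observation that the feedback preserves an order on the pairwise statistics of the sample. This lets us adapt the moving barriers that \citet{fife1977} introduced for traveling fronts.

\section{Cross-Validated Kernel Density Process}\label{sec-main}

Throughout, $K$ is the density of $\sqrt W$ times an independent $N(0,I_d)$ vector, where $W>0$ and
\begin{align}\label{eq-assume}
\E[W]<\infty,\qquad \E[W^{-d/2}]<\infty.
\end{align}
The two conditions say that $K$ has finite variance and is bounded. The class contains the Gaussian kernel and the $t_\nu$ kernels with $\nu>2$ in every dimension, and the Laplace and logistic kernels on the line \citep{andrews1974}. With $\kappa(z)=\E[e^{-zW}]$, the characteristic function of $K$ is $\kappa(\|t\|^2/2)$.

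Start from $n_0\ge2$ distinct points $X_1,\dots,X_{n_0}$. Let $Y_n\iid K$ and $M_n\sim\mathrm{Unif}\{1,\dots,n\}$, $n\ge1$, all be independent, and set
\begin{align}\label{eq-process}
X_{n+1}=X_{M_n}+h_nY_n,\qquad n\ge n_0,
\end{align}
where $h_n$ is any measurable choice of global minimizer in \eqref{eq-cv}. The points remain distinct almost surely. A minimizer exists because $\CV_n(h)$ tends to $+\infty$ as $h\to0$ for distinct points, and tends to zero from below as $h\to\infty$.

To define the exponent, let
\begin{align}
S_g(z)&=\int_0^\infty\exp\bigg\{\int_0^r\big(2\kappa(ze^{s/g})-1\big)\,ds\bigg\}\,dr,\label{eq-S}\\
\Phi(g)&=\frac{\int_0^\infty z^{d/2}|\kappa'(z)|\,(1-\kappa(z))\,S_g(z)\,dz}{\int_0^\infty z^{d/2}|\kappa'(z)|\,dz}.\label{eq-Phi}
\end{align}
By Lemma~\ref{lem-profile} in the appendix, there is exactly one $\gamma=\gamma(K,d)\in(0,d+4)$ with $\Phi(\gamma/2)=1$. All four theorems concern the process \eqref{eq-process} under assumption \eqref{eq-assume}.

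\begin{theorem}[The selected bandwidth]\label{thm-band}
There is a random variable $\chi\in(0,\infty)$ such that $n^{1/\gamma}h_n\to\chi$ almost surely.
\end{theorem}

\begin{theorem}[The limiting measure]\label{thm-limit}
Almost surely, $P_n$ converges weakly to a probability measure $P$ with the following properties.
\begin{enumerate}[(i)]
\item Its characteristic function $\hat P$ satisfies $\int(1+\|t\|^2)^s|\hat P(t)|^2dt<\infty$ if and only if $s<(\gamma-d)/2$.
\item If $\gamma>d$, then $P$ has a density $p$, and $f_{n,h_n}\to p$ in $L^2$ and in $L^1$.
\item If $\gamma<d$, then $P$ is carried by a set of Hausdorff dimension $\gamma$ and gives no mass to any set of smaller dimension.
\item If $K$ has a finite moment of some order greater than $\gamma$, then $P$ has compact support.
\end{enumerate}
\end{theorem}

\begin{theorem}[Adaptive posterior contraction]\label{thm-rate}
Suppose $\gamma>d$. Fix $L<\infty$ and positive numbers $b_m\to0$. Let $\mathcal D_m$ be the set of densities $f_0$ with
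\begin{align*}
\|f_0\|_\infty\le L,\qquad\int\|x\|f_0(x)\,dx\le L,\qquad\|K_{b_m}*f_0-f_0\|_2^2\le\frac{L}{mb_m^d}.
\end{align*}
Start the process from $X_{1:m}\iid f_0$. Then for every $R_m\to\infty$,
\begin{align*}
\sup_{f_0\in\mathcal D_m}\E_{f_0}\Big[\bP\big(\|p-f_0\|_2>R_m(mb_m^d)^{-1/2}\,\big|\,X_{1:m}\big)\Big]\to0.
\end{align*}
\end{theorem}

\begin{theorem}[Laplace and Gaussian kernels]\label{thm-kernels}
For the Laplace kernel on $\R$, $\gamma=2$. For the Gaussian kernel on $\R^d$, $\gamma>d$ if $d\le4$ and $\gamma<d$ if $d\ge5$.
\end{theorem}

The procedure does not know the numbers $b_m$ in Theorem~\ref{thm-rate}. For a fixed bounded $f_0$ with a finite mean, take $b_m$ to be the value of $h$ at which the increasing function $\|K_h*f_0-f_0\|_2^2$ meets $1/(mh^d)$. Then $b_m\to0$, and the posterior contracts at the oracle rate
\begin{align*}
\inf_{h>0}\big\{\|K_h*f_0-f_0\|_2^2+(mh^d)^{-1}\big\}^{1/2}.
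\end{align*}
On a Sobolev ball of order $\beta\in(0,2]$ we have $\|K_h*f_0-f_0\|_2\le Ch^\beta$. The choice $b_m=m^{-1/(2\beta+d)}$ then gives the minimax rate $m^{-\beta/(2\beta+d)}$ \citep[see][]{tsybakov2009}, with no logarithmic loss, uniformly over the members of the ball that satisfy the first two bounds. For the Gaussian kernel this holds when $d\le4$. When $d\ge5$, the same procedure returns measures at total variation distance one from $f_0$, at every sample size.

Since $\gamma<d+4$, the familiar rate $n^{-1/(d+4)}$ never survives resampling, however smooth the true density. For the Gaussian kernel on the line, a rough numerical evaluation, which we neither prove nor use, gives $\gamma\approx2.9$ in place of $5$. For the Laplace kernel, $h_n\sim\chi n^{-1/2}$. Thus the bandwidths asymptotically take the form found by \citet{west1991}, although \eqref{eq-cv} makes no reference to martingales.

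The value of $\gamma$ cannot be found by comparing rates. By Theorem~\ref{thm-limit}(i), the critical smoothness $s$ satisfies $1/\gamma=1/(2s+d)$. This is the usual relation between smoothness and optimal bandwidth, and it holds identically in $\gamma$. The exponent is decided by the constants, through the equation $\Phi(\gamma/2)=1$.

\section{Proofs}\label{sec-proof}

\subsection{Notation}

Put
\begin{align*}
a=d/2+2,\qquad g=\gamma/2<a,\qquad v_n=h_n^2,\qquad w(x)=1+x^a,\qquad\epsilon=1/20.
\end{align*}
Constants $c,C>0$ depend only on $K$ and $d$ unless we say otherwise. Let $\F_n$ be generated by the initial points and $(M_k,Y_k)_{k<n}$. We write $\E_W$ for expectation over $W$ alone, $\mu_n$ for the empirical measure of $X_{1:n}$, and $\phi_n$ for its characteristic function.

Let $\psi(x)=c_d\int\|t\|^4e^{-\|t\|^2/2}e^{it^Tx}dt$, with $c_d$ chosen so that $\psi(0)=1$. For a probability measure $\mu$ and $v>0$, define
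\begin{align*}
G_{\mu,v}(x)&=\int\psi\Big(\frac{x-y}{\sqrt v}\Big)\mu(dy),\\
A_\mu(v)&=\int G_{\mu,v}\,d\mu=c_dv^a\int\|t\|^4e^{-v\|t\|^2/2}|\hat\mu(t)|^2dt\in[0,1].
\end{align*}
We follow the sample through the functions
\begin{align*}
A_n=A_{\mu_n},\qquad Z_n=nA_n,\qquad T_n(v)=n^2A_n(v)=\sum_{i,j\le n}\psi\Big(\frac{X_i-X_j}{\sqrt v}\Big).
\end{align*}
The function $v^{-a}Z_n(v)$ is the Laplace transform of a positive measure, so it is decreasing and convex. Also $Z_n(0+)=1$ and $Z_n(\infty)=n$. Since $T_n(v)^{1/2}$ is the norm of $\sum_{j\le n}e^{it^TX_j}$ in the $L^2$ space of a probability measure, it changes by at most one in each step. Hence
\begin{align}\label{eq-back}
Z_n(v)\le3Z_{n+1}(v)+1.
\end{align}

For $\theta>0$ define the positive linear operator
\begin{align*}
\cL_\theta f(v)=2\,\E_W\bigg[\Big(\frac{v}{v+\theta W}\Big)^af(v+\theta W)\bigg].
\end{align*}
We have $T_{n+1}(v)=T_n(v)+1+2nG_{\mu_n,v}(X_{n+1})$. Given $\F_n$, the point $X_{n+1}$ has characteristic function $\phi_n(t)\E_W[e^{-v_nW\|t\|^2/2}]$. Therefore
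\begin{align}\label{eq-rec}
T_{n+1}(v)=T_n(v)+1+\cL_{v_n}Z_n(v)+\xi_{n+1}(v),
\end{align}
where $\xi_{n+1}(v)$ is $2nG_{\mu_n,v}(X_{n+1})$ minus its conditional mean. Note that $\cL_\theta Z_n(v)$ decreases in $\theta$.

We will show that $Z_n(v_nx)$ approaches the profile
\begin{align}\label{eq-profile}
\Sigma(x)=x^a\Psi(x),\qquad\Psi(x)=\frac1{\Gamma(a)}\int_0^\infty z^{a-1}e^{-xz}S_g(z)\,dz.
\end{align}
By Lemma~\ref{lem-profile}, $\Sigma'>0$, $\Sigma(0+)=1$, and $\Sigma(x)\sim c_\Sigma x^g$ as $x\to\infty$, with $c_\Sigma>0$. Moreover $\Sigma+|x\Sigma'|+|x^2\Sigma''|\le Cw$ and
\begin{align}\label{eq-wave}
\Sigma(x)+g^{-1}x\Sigma'(x)=1+\cL_1\Sigma(x).
\end{align}

\subsection{The cross-validation equation}

Write $\kappa_v(t)=\kappa(v\|t\|^2/2)$. Fourier inversion gives
\begin{align}\label{eq-cvF}
(2\pi)^d\,\CV_n(\sqrt v)=\int(\kappa_v^2-2\kappa_v)|\phi_n|^2dt+\frac2{n-1}\int\kappa_v(1-|\phi_n|^2)\,dt.
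\end{align}
With $z=\|t\|^2/2$, the derivative of the right side in $v$ is
\begin{align*}
2\int z|\kappa'(vz)|\bigg\{(1-\kappa(vz))|\phi_n|^2-\frac{1-|\phi_n|^2}{n-1}\bigg\}dt.
\end{align*}
Differentiation under the integral is justified by $\E[W^{-d/2}]<\infty$. Let $W'$ be an independent copy of $W$, and define measures on $(0,\infty)$ by
\begin{align*}
\omega_0(dx)=c_0x^{-a}\E[W;\,W<x]\,dx,\qquad\omega(dx)=c_0x^{-a}\E[W;\,W<x<W+W']\,dx,
\end{align*}
where $c_0=(a-1)/\E[W^{-d/2}]$. Then $\omega_0$ is a probability measure with density at most $Cx^{-a}$. The measure $\omega\le\omega_0$ has total mass $|\omega|\in(0,1)$, and $\int x^a\omega(dx)=c_0\E[W]^2<\infty$. By Fubini's theorem,
\begin{align*}
c_0|\kappa'(z)|=z\int e^{-zx}x^a\omega_0(dx),\qquad c_0|\kappa'(z)|(1-\kappa(z))=z\int e^{-zx}x^a\omega(dx).
\end{align*}
Substituting these identities, we obtain
\begin{align}
\frac{d}{dv}\CV_n(\sqrt v)&=\frac{c\,v^{1-a}}{n-1}\big(F_n(v)-1\big),\label{eq-der}\\
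F_n(v)&=\Big(1-\frac1n\Big)\int Z_n(vx)\,\omega(dx)+\int A_n(vx)\,\omega_0(dx).\notag
\end{align}
In particular $F_n(v_n)=1$. The same identities turn \eqref{eq-Phi} into
\begin{align}\label{eq-Phi2}
\Phi(g)=\int\Sigma\,d\omega,
\end{align}
a formula valid for every value of $g\in(0,a)$ in \eqref{eq-profile}.

Let $s_n$ and $\Delta_n$ be the smallest and largest distances between two of the first $n$ points. We first record the crude bounds
\begin{align}\label{eq-crude}
cs_n/\sqrt n\le h_n\le C\Delta_n.
\end{align}
Indeed, $A_n(v)\le1/n+Cv/s_n^2$ and $\int x\,\omega_0(dx)<\infty$ give $F_n(v)\le(1+|\omega|)/2+Cnv/s_n^2$, which yields the lower bound. For the upper bound,
\begin{align*}
F_n(v)\ge\int\big(1-C\Delta_n^2/(vx)\big)_+(\omega+\omega_0)(dx),
\end{align*}
and the right side tends to $1+|\omega|$ as $v/\Delta_n^2\to\infty$.

Next we show that an upper bound on $Z_n$ gives a lower bound on the bandwidth, and conversely. For a sign $\sigma=\pm1$, let $\mathsf B_\sigma(n,u,\eta)$ denote the statement
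\begin{align*}
\sigma\big\{Z_n(ux)-\Sigma(x)\big\}\le\eta\,w(x)\quad\text{for all }x>0.
\end{align*}

\begin{lemma}\label{lem-select}
There are constants $C_0,\bar\eta>0$ such that, for $n^{-1/2}\le\eta\le\bar\eta$, the statement $\mathsf B_+(n,u,\eta)$ implies $v_n\ge(1-C_0\eta)u$, and $\mathsf B_-(n,u,\eta)$ implies $v_n\le(1+C_0\eta)u$.
\end{lemma}

\begin{proof}
The function $F(\theta)=\int\Sigma(\theta x)\omega(dx)$ has a continuous positive derivative, and $F(1)=1$ by \eqref{eq-Phi2}. Fix $R\ge2$ with
\begin{align*}
\int_R^\infty\theta^{1-a}d\theta<\frac12\int_1^2\theta^{1-a}(F(\theta)-1)\,d\theta.
\end{align*}
On $(0,R]$ we have $|F(\theta)-1|\ge c|\theta-1|$.

Assume $\mathsf B_+(n,u,\eta)$ and $\theta=v_n/u\le1$. Then
\begin{align*}
1=F_n(v_n)\le F(\theta)+C\eta+\int\min\{1,Cw(x)/n\}\,\omega_0(dx).
\end{align*}
The last integral is at most $Cn^{1/a-1}\le C\eta$. Hence $1-\theta\le C\eta$.

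Assume $\mathsf B_-(n,u,\eta)$. Then $F_n(\theta u)\ge F(\theta)-C\eta$ for $1\le\theta\le R$, and $F_n\ge0$ everywhere. If $\bar\eta$ is small, integrating \eqref{eq-der} shows that $\CV_n(\sqrt v)>\CV_n(\sqrt u)$ for all $v\ge Ru$. So $\theta=v_n/u<R$. If $\theta\ge1$, then $F(\theta)\le1+C\eta$, and hence $\theta-1\le C\eta$.
\end{proof}

\subsection{Fluctuations at all scales}

The noise in \eqref{eq-rec} must be controlled before we know where the bandwidth is. We therefore bound it at all scales at once. Let $E_n$ be the event that
\begin{align}\label{eq-noise}
\bigg|\sum_{k=l}^{n-1}\xi_{k+1}(v)\bigg|\le n^{1-\epsilon}\Big(1+\max_{l\le k<n}Z_k(v)\Big)\quad\text{for all }v>0,\ n_0\le l<n.
\end{align}
Put $\Lambda_n=\max\{|\log s_n|,|\log\Delta_n|\}$.

\begin{lemma}\label{lem-noise}
Given the initial points, $\bP(E_n^c)\le Cn^{-2}+\Lambda_{n_0}n^{-4}$ for all $n>n_0$.
\end{lemma}

\begin{proof}
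We first claim that, for any probability measures $\mu$ and $\nu$,
\begin{align}\label{eq-var}
\|G_{\mu,v}\|_\infty\le A_\mu(v)^{1/2},\qquad\int G_{\mu,v}^2\,d(\mu*\nu)\le CA_\mu(v)^{7/6}.
\end{align}
By scaling take $v=1$, and drop the subscripts. The first bound is the Cauchy--Schwarz inequality. Let $\varphi_s$ be the $N(0,sI_d)$ density. We can write $G=\varphi_{1/4}*G_0$, where
\begin{align*}
\|G_0\|_2^2=C\int\|t\|^8e^{-3\|t\|^2/4}|\hat\mu|^2dt\le CA.
\end{align*}
Jensen's inequality gives $G^2\le\varphi_{1/4}*G_0^2$, so the integral in \eqref{eq-var} is at most $CA\|\varphi_{1/4}*\mu\|_\infty$. Now use $\varphi_{1/4}\le2^d\varphi_1$ and split the Fourier integral at $\|t\|=r$, as in the proof of Nash's inequality:
\begin{align*}
\|\varphi_{1/4}*\mu\|_\infty\le C\int e^{-\|t\|^2/2}|\hat\mu|\,dt\le Cr^d+Cr^{-2}A^{1/2}.
\end{align*}
With $r=A^{1/(2d+4)}$ this is at most $CA^{d/(2d+4)}\le CA^{1/6}$, which proves the claim.

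We may assume that $n$ is large. Fix $v$, $l$ and $j\in\{1,\dots,n\}$, and consider the martingale sum $\sum_{k=l}^{n-1}\xi_{k+1}(v)1\{Z_k(v)\le j\}$. By \eqref{eq-var}, its increments are bounded by $b=4\sqrt{nj}$, and its conditional variances sum to at most $V=Cn^{11/6}j^2$. By the inequality of \citet{freedman1975}, its absolute value exceeds $y$ with probability at most $2\exp\{-y^2/(2V+2by)\}$. For $y=n^{1-\epsilon}j/3$ this is at most $2\exp(-cn^{1/15})$.

Take a union bound over $l$, over $j$, and over $\log v$ in a grid of mesh $n^{-3}$ on $[-3n^4,3n^4]$. Both $Z_k(v)$ and $\xi_{k+1}(v)$ are $Ck$-Lipschitz in $\log v$. So \eqref{eq-noise} holds for all $|\log v|\le3n^4$, outside an event of probability $Cn^{-2}$.

It remains to treat the extreme scales. The conditional density of $X_{k+1}$ is at most $Ch_k^{-d}$, so
\begin{align*}
\bP\Big(\min_{i\le k}\|X_{k+1}-X_i\|\le rh_k\,\Big|\,\F_k\Big)\le Ckr^d.
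\end{align*}
Also $\Delta_{k+1}\le\Delta_k+h_k\|Y_k\|$. With \eqref{eq-crude}, these bounds give $\E[\Lambda_{k+1}-\Lambda_k\mid\F_k]\le C\log k$. By Markov's inequality, $\bP(\Lambda_n>n^4)\le Cn^{-2}+\Lambda_{n_0}n^{-4}$.

Suppose $\Lambda_n\le n^4$. For $i\le k<n$, consider the term $\psi((X_{k+1}-X_i)/\sqrt v)$. Its absolute value is at most $C\sqrt v/s_n$, and that of its conditional mean is at most $C(\sqrt v/h_k)^d$. By \eqref{eq-crude}, both are $O(e^{-n})$ if $\log v<-3n^4$. If $\log v>3n^4$, the term and its conditional mean are both within $C\Delta_n/\sqrt v=O(e^{-n})$ of one. In either case $|\xi_{k+1}(v)|\le1/n$, and \eqref{eq-noise} holds.
\end{proof}

\subsection{Comparison with the profile}

The next lemma is deterministic. It says that a one-sided comparison with the profile at a single time controls the bandwidth forever after.

\begin{lemma}\label{lem-compare}
There are constants $\eta_*,C_1>0$, and for each $\eta\in(0,\eta_*]$ an integer $m(\eta)$, with the following property. Suppose $m\ge\max\{m(\eta),n_0\}$ and $E_n$ holds for all $n>m$. Let $u>0$ and $u_n=u(m/n)^{1/g}$.
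\begin{enumerate}[(i)]
\item If $\mathsf B_+(m,u,\eta)$ holds, then $v_n\ge e^{-C_1\eta}u_n$ and $Z_n(u_nx)\le C_1w(x)$ for all $n\ge m$ and $x>0$.
\item If $\mathsf B_-(m,u,\eta)$ holds, then $v_n\le e^{C_1\eta}u_n$ for all $n\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha=\min\{\epsilon,(a/g-1)/5\}$. The function $\cL_{1/2}\Sigma$ is at most $2\Sigma$, so it is $o(x^a)$ at infinity. It tends to zero as $x\to0$, by dominated convergence. Since $\Sigma'>0$, we can choose $\lambda>0$ with
\begin{align}\label{eq-lambda}
\lambda x\Sigma'(x)+\alpha w(x)\ge(2+4aC_0)\,\cL_{1/2}\Sigma(x)\quad\text{for all }x>0.
\end{align}
Put $\eta_*=\min\{\bar\eta/2,\,1/(4C_0),\,\alpha/(\lambda a)\}$. Let $\sigma$ be the sign in the hypothesis. For real $\tau\ge m$ define
\begin{align*}
\eta_\tau=\eta(m/\tau)^\alpha,\qquad\tilde u_\tau=u(m/\tau)^{1/g}e^{-\sigma\lambda(\eta-\eta_\tau)/\alpha},\qquad\theta_\tau=1-2\sigma C_0\eta_\tau\in[1/2,2].
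\end{align*}
We take $m(\eta)$ large enough that $\eta_n\ge n^{-1/2}$ for $n\ge m$. We will prove by induction that
\begin{align}\label{eq-ind}
\mathsf B_\sigma\big(n,\tilde u_n,(1+\alpha)\eta_n\big)\quad\text{holds for all }n\ge m.
\end{align}
Both conclusions then follow from Lemma~\ref{lem-select} and $|\log(\tilde u_n/u_n)|\le\lambda\eta/\alpha$.

\emph{The barrier.} Fix $v>0$ and let $x=x_\tau=v/\tilde u_\tau$. Then $d\log x_\tau/d\log\tau=1/g+\sigma\lambda\eta_\tau>0$. Define
\begin{align*}
B(\tau)=\tau\{\Sigma(x_\tau)+\sigma\eta_\tau w(x_\tau)\}.
\end{align*}
The derivative bounds on $\Sigma$ give $|B''(\tau)|\le Cw(x_\tau)/\tau$. By \eqref{eq-wave},
\begin{align*}
B'(\tau)=1+\cL_1\Sigma(x)+\sigma\eta_\tau\big\{\lambda x\Sigma'(x)+(1-\alpha)w(x)+(1/g+\sigma\lambda\eta_\tau)ax^a\big\}.
\end{align*}
Since $\Psi$ decreases and $\Sigma$ increases, $|\Psi'(x)|\le a\Psi(x)/x$. Hence, for $\theta\in[1/2,2]$,
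\begin{align*}
|\cL_\theta\Sigma-\cL_1\Sigma|\le2a|\theta-1|\,\cL_{1/2}\Sigma,\qquad\cL_\theta w\le2x^a+\cL_{1/2}\Sigma,
\end{align*}
where the second bound uses $\Sigma\ge1$. It follows that
\begin{align}
&\frac{\sigma}{\eta_\tau}\Big\{B'(\tau)-1-\cL_{\theta_\tau}\big[\Sigma+\sigma(1+\alpha)\eta_\tau w\big](x)\Big\}\notag\\
&\qquad\ge\lambda x\Sigma'+1-\alpha+(a/g-1-4\alpha)x^a-(2+4aC_0)\cL_{1/2}\Sigma\ \ge\ 0,\label{eq-barrier}
\end{align}
by \eqref{eq-lambda} and the choice of $\alpha$.

\emph{The induction.} Statement \eqref{eq-ind} holds at time $m$. Assume it at all times $k\in[m,n)$. Lemma~\ref{lem-select} gives $\sigma(v_k-\theta_k\tilde u_k)\ge0$. Since $\cL_\theta Z_k$ decreases in $\theta$ and $\cL_\theta$ is a positive operator,
\begin{align*}
\sigma\cL_{v_k}Z_k(v)\le\sigma\cL_{\theta_k\tilde u_k}Z_k(v)\le\sigma\cL_{\theta_k}\big[\Sigma+\sigma(1+\alpha)\eta_kw\big](x_k).
\end{align*}
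So \eqref{eq-barrier} yields
\begin{align}\label{eq-drift}
\sigma\{1+\cL_{v_k}Z_k(v)-B'(k)\}\le0,\qquad m\le k<n.
\end{align}
Let $l$ be the last $k\in[m,n]$ with $\sigma\{T_k(v)-B(k)\}\le0$. It exists because $k=m$ qualifies. If $l=n$, the inequality required at $v$ holds. Otherwise we have $Z_k(v)\le Cw(x_n)$ for $l\le k<n$. For $\sigma=1$ this follows from the induction hypothesis. For $\sigma=-1$, the definition of $l$ gives $Z_k(v)\le\Sigma(x_k)$ when $l<k\le n$, and \eqref{eq-back} covers $k=l$.

Sum \eqref{eq-rec} from $l$ to $n-1$, and use \eqref{eq-drift}, \eqref{eq-noise} and the bound on $B''$. This gives
\begin{align*}
\sigma\{T_n(v)-B(n)\}\le C(n^{1-\epsilon}+\log n)\,w(x_n).
\end{align*}
Because $\eta_n\ge\eta m^\epsilon n^{-\epsilon}$, the right side is at most $n\alpha\eta_nw(x_n)$ once $m(\eta)$ is large enough. As $v$ was arbitrary, \eqref{eq-ind} holds at time $n$.
\end{proof}

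\subsection{Convergence of the rescaled bandwidths}

We prove Theorem~\ref{thm-band}. By Lemma~\ref{lem-noise} and the Borel--Cantelli lemma, almost surely $E_n$ holds for all large $n$. Fix such an outcome. Constants in this subsection and the next may depend on it.

\emph{Step 1: the order of the bandwidth.} We first show that
\begin{align}\label{eq-floor}
\liminf_{n\to\infty}\,\inf_{v>0}Z_n(v)\ge1.
\end{align}
Given $v$ and a large $n$, let $l$ be the last $k\in[n_0,n]$ with $T_k(v)\ge k-n_0$. By \eqref{eq-back}, $Z_k(v)\le4$ for $l\le k<n$. Then \eqref{eq-rec} and \eqref{eq-noise} give $T_n(v)\ge n-n_0-5n^{1-\epsilon}$, which proves \eqref{eq-floor}.

Take $\eta=\eta_*$ and a large $m$. Since $Z_m(0+)=1$ and $Z_m\le m$, the statement $\mathsf B_+(m,u,\eta)$ holds for small enough $u$. On the other side, $\Sigma-\eta w$ is bounded above, and it is at most $1-\eta/2$ near zero. By \eqref{eq-floor} and $Z_m(\infty)=m$, the statement $\mathsf B_-(m,u,\eta)$ therefore holds for large enough $u$. Lemma~\ref{lem-compare} now shows that
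\begin{align*}
y=\liminf_{n\to\infty}n^{1/g}v_n\in(0,\infty).
\end{align*}
From here on put $u_n=yn^{-1/g}$, $\theta_n=v_n/u_n$ and $\Psi_n(x)=x^{-a}Z_n(u_nx)$. The same lemma, with $Z_n\le n$ for the finitely many early times, gives
\begin{align}\label{eq-dom}
\Psi_n(x)\le C(1+x^{-a}),\qquad n\ge n_0,\ x>0.
\end{align}
The $\Psi_n$ are Laplace transforms of positive measures. By \eqref{eq-dom} and Montel's theorem, they form a normal family on the right half-plane. In particular they are equicontinuous on compact subsets of $(0,\infty)$.

\emph{Step 2: the profile is an upper bound.} Let $\bar\Psi=\limsup_n\Psi_n$. Sum \eqref{eq-rec} at $v=u_nx$ and divide by $nx^a$. By \eqref{eq-noise} and \eqref{eq-dom},
\begin{align*}
\Psi_n(x)=x^{-a}+\frac2n\sum_{k=n_0}^{n-1}\Big(\frac kn\Big)^{a/g}\E_W\Big[\Psi_k\big(x(k/n)^{1/g}+\theta_kW\big)\Big]+o(1).
\end{align*}
For fixed $x$, the terms being averaged are bounded uniformly in $k$, $n$ and $W$. Each $\Psi_k$ decreases, and $\liminf\theta_k=1$. So equicontinuity and the reverse Fatou lemma give $\bar\Psi\le x^{-a}+Q\bar\Psi$, where
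\begin{align}\label{eq-Q}
Qf(x)=2\int_0^1r^{a/g}\,\E_W\big[f(xr^{1/g}+W)\big]\,dr.
\end{align}
By Lemma~\ref{lem-profile}, $\Psi=x^{-a}+Q\Psi$ and $Q^j(1+x^{-a})\to0$. Iterating, $\bar\Psi-\Psi\le Q^j(\bar\Psi-\Psi)\le CQ^j(1+x^{-a})$ for every $j$. Thus $\bar\Psi\le\Psi$.

\emph{Step 3: the bound is attained.} Consider any subsequence along which $\theta_n\to1$, and any locally uniform limit point $\Psi_\infty$ of $\Psi_n$ along it. Pass to the limit in $F_n(v_n)=1$, using \eqref{eq-dom}, $A_n\le1$ and dominated convergence. We obtain
\begin{align*}
\int x^a\Psi_\infty(x)\,\omega(dx)=1=\int x^a\Psi(x)\,\omega(dx).
\end{align*}
Since $\Psi_\infty\le\Psi$, these two analytic functions agree on a set of positive Lebesgue measure, and so everywhere. Hence $Z_n(u_nx)\to\Sigma(x)$ along the subsequence, locally uniformly on $(0,\infty)$.

Now fix $\eta\in(0,\eta_*]$. The statement $\mathsf B_-(m,u_m,\eta)$ holds for all large $m$ in the subsequence. For small $x$ it follows from \eqref{eq-floor}, for large $x$ from $\Sigma\le\eta w$, and for the remaining $x$ from locally uniform convergence. Lemma~\ref{lem-compare}(ii) gives $\limsup_n\theta_n\le e^{C_1\eta}$. Letting $\eta\to0$ proves Theorem~\ref{thm-band}, with $\chi=\sqrt y$.

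Step 3 now applies to the whole sequence, so we also have
\begin{align}\label{eq-Zconv}
Z_n(u_nx)\to\Sigma(x)\quad\text{locally uniformly on }(0,\infty).
\end{align}

\subsection{The limiting measure}

We prove Theorem~\ref{thm-limit}.

\emph{Weak convergence and support.} We use the dominating process of \citet{hilbert2026}, started at time $m$. Let $U^{(m)}_i=0$ for $i\le m$, and
\begin{align*}
U^{(m)}_{k+1}=U^{(m)}_{M_k}+k^{-1/\gamma}\|Y_k\|,\qquad k\ge m.
\end{align*}
By Theorem~\ref{thm-band}, $C_*=\sup_kk^{1/\gamma}h_k$ is finite. For $m\ge n_0$, the distance from $X_i$ to the set $X_{1:m}$ is at most $C_*U_i^{(m)}$. The averages $n^{-1}\sum_{i\le n}U_i^{(m)}$, $n\ge m$, form a nonnegative submartingale with mean increments $n^{-1/\gamma}\E\|Y_1\|/(n+1)$. They converge almost surely to a variable $J_m$ with $\E[J_m]=O(m^{-1/\gamma})$. Taking $m=n_0$ shows that $(\mu_n)$ is almost surely tight.

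Next,
\begin{align}\label{eq-cf}
\phi_{k+1}(t)-\phi_k(t)=\frac{\zeta_{k+1}(t)-(1-\kappa_{v_k}(t))\phi_k(t)}{k+1},
\end{align}
where the $\zeta_{k+1}(t)$ are martingale differences bounded by $2$. Since $\sum_kv_k/k<\infty$, the sequence $\phi_n(t)$ converges almost surely for every rational $t$. With tightness, $\mu_n$ converges weakly to some $P$. Since $h_n\to0$, so does $P_n=\mu_n*K_{h_n}$.

Theorem 1 of \citet{hilbert2026}, applied on $\R$ to the law of $\|Y_1\|$ and the bandwidths $k^{-1/\gamma}$, states that $\sup_iU_i^{(1)}<\infty$ almost surely if $\|Y_1\|$ has a finite moment of order greater than $\gamma$. As $U^{(n_0)}\le U^{(1)}$, this proves (iv).

\emph{Regularity.} Fix $v$ and a large $m$. Put $N_n=\sum_{k=m}^{n-1}\xi_{k+1}(v)$ and $\bar A=\sup_{k\ge m}A_k(v)$, so that $|N_n|\le n^{1-\epsilon}(1+n\bar A)$. By \eqref{eq-rec},
\begin{align*}
\frac{T_{k+1}-N_{k+1}}{(k+1)(k+2)}-\frac{T_k-N_k}{k(k+1)}=\frac{1+2N_k/k-(2Z_k-\cL_{v_k}Z_k)}{(k+1)(k+2)}.
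\end{align*}
Summing gives, uniformly in $n\ge m$,
\begin{align}\label{eq-freeze}
A_n(v)=A_m(v)-\sum_{k=m}^{n-1}\frac{2Z_k(v)-\cL_{v_k}Z_k(v)}{(k+1)(k+2)}+O(m^{-1}+m^{-\epsilon}\bar A).
\end{align}
Because $v^{-a}Z_k(v)$ is decreasing and convex, the $k$th summand lies between $0$ and $Cv_kA_k(v/2)/(kv)$.

First take $v$ small and $m=\lceil v^{-g}\rceil$. By \eqref{eq-dom}, $A_n(v)\le C/n$ for $n\le m$. Then \eqref{eq-freeze} gives $\bar A\le Cv^g$. Since also $A_n\le1$,
\begin{align}\label{eq-Abound}
A_n(v)\le C(v^g+1/n)\quad\text{for all }n\ge n_0,\ v>0.
\end{align}
Next take $m=\lceil Rv^{-g}\rceil$ with $R\ge1$ fixed, and let $n\to\infty$ in \eqref{eq-freeze}. By \eqref{eq-Zconv} and \eqref{eq-Abound},
\begin{align*}
\limsup_{v\to0}\big|v^{-g}A_P(v)-R^{-1}\Sigma(R^{1/g}/y)\big|\le C(R^{-1}+R^{-1/g}).
\end{align*}
Letting $R\to\infty$ yields
\begin{align}\label{eq-AP}
A_P(v)\sim c_\Sigma\chi^{-\gamma}v^{\gamma/2}\quad\text{as }v\to0.
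\end{align}
For $s<2$, Fubini's theorem shows that the integral in (i) is finite if and only if $\int_0^1v^{1-s-a}A_P(v)\,dv$ is finite. By \eqref{eq-AP}, this happens exactly when $s<(\gamma-d)/2$. This threshold is below $2$, so (i) follows for all $s$.

\emph{The case $\gamma>d$.} By (i), $P$ has a density $p\in L^2$. By \eqref{eq-Abound},
\begin{align*}
\int_{r\le\|t\|\le2r}|\phi_n|^2dt\le Cr^dA_n(r^{-2})\le C(r^{d-\gamma}+r^d/n).
\end{align*}
Sum over dyadic shells, using that $\kappa$ decreases and $K\in L^2$. This gives
\begin{align*}
\int_{\|t\|>R}|\kappa_{v_n}\phi_n|^2dt\le CR^{d-\gamma}+\frac{C}{nh_n^d}.
\end{align*}
Here $nh_n^d\to\infty$, and $\kappa_{v_n}\phi_n\to\hat P$ pointwise and boundedly. So $f_{n,h_n}\to p$ in $L^2$. Convergence in $L^1$ follows from Scheff\'e's lemma, and (ii) is proved.

\emph{The case $\gamma<d$.} Weak convergence gives $\int\operatorname{dist}(x,X_{1:m})P(dx)\le C_*J_m$. For $0<b<1/\gamma$, the sum $\sum_j2^{jb}J_{2^j}$ is almost surely finite. Hence $P$-almost every $x$ lies within $2^{-jb}$ of one of the first $2^j$ points, for all large $j$. The set of such $x$ has Hausdorff dimension at most $1/b$. Intersecting along a sequence $b\uparrow1/\gamma$ gives a set of full mass and dimension at most $\gamma$. On the other hand, for $0<s<\gamma$, part (i) gives
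\begin{align*}
\iint\|x-x'\|^{-s}P(dx)P(dx')=c_{s,d}\int\|t\|^{s-d}|\hat P(t)|^2dt<\infty.
\end{align*}
A measure with finite $s$-energy gives no mass to sets of dimension below $s$ \citep[Chapter 8]{mattila1995}. This proves (iii).

\subsection{Posterior contraction}

We prove Theorem~\ref{thm-rate}. Constants are now deterministic and depend only on $K$, $d$ and $L$. Put
\begin{align*}
u=b_m^2,\qquad u_k=u(m/k)^{1/g},\qquad r_k^2=\frac{u_k^{-d/2}}k=\frac1{mb_m^d}\Big(\frac mk\Big)^{1-d/\gamma}.
\end{align*}
We use repeatedly that $c\min(z,1)\le1-\kappa(z)\le C\min(z,1)$.

\emph{Step 1: the data satisfy the upper comparison.} For $v\le u$, the bias condition gives
\begin{align*}
mA_{f_0}(v)\le Cmv^{d/2}\int(1-\kappa_u)^2|\hat f_0|^2dt\le C(v/u)^{d/2}.
\end{align*}
The variable $Z_m(v)-1=m^{-1}\sum_{i\ne j}\psi((X_i-X_j)/\sqrt v)$ has mean $(m-1)A_{f_0}(v)$. Plancherel's theorem gives $\|G_{f_0,v}\|_2^2\le Cv^{d/2}A_{f_0}(v)$. By the variance formula for $U$-statistics, for $v\le u$,
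\begin{align*}
\operatorname{Var}Z_m(v)\le4mL\|G_{f_0,v}\|_2^2+2Lv^{d/2}\|\psi\|_2^2\le Cv^{d/2}.
\end{align*}
Let $\eta=\eta_*$, and choose $c_1\le1$ so that the mean is at most $\eta/4$ for $v\le c_1u$. Define $q<1$ by $q^a=(1+\eta/2)/(1+\eta)$. By Chebyshev's inequality, with probability at least $1-Cu^{d/2}$ we have $Z_m(c_1uq^j)\le1+\eta/2$ for all integers $j\ge0$. Since $v^{-a}Z_m(v)$ decreases, on this event
\begin{align*}
Z_m(v)\le(1+\eta)\max\{1,(v/(c_1u))^a\}\quad\text{for all }v>0.
\end{align*}
This implies $\mathsf B_+(m,c_2u,\eta)$ for a small constant $c_2$.

The bounds on $\|f_0\|_\infty$ and on the mean give $\bP(\Lambda_m>m^2)\le Cm^2e^{-m^2}$. By Lemma~\ref{lem-noise}, all the events $E_n$ with $n>m$ hold with probability at least $1-C/m$. So Lemma~\ref{lem-compare}(i) applies on an event $\Omega_m$ whose probability tends to one uniformly over $\mathcal D_m$. On $\Omega_m$ we have $Z_k(u_k)\le C$, and therefore
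\begin{align}\label{eq-low}
\int_{u_k\|t\|^2\le1}(u_k\|t\|^2)^2|\phi_k|^2dt\le Cr_k^2,\qquad k\ge m.
\end{align}

\emph{Step 2: cross-validation limits the drift.} We claim that on $\Omega_m$,
\begin{align}\label{eq-bias}
\int_{u_k\|t\|^2\le1}(1-\kappa_{v_k})^2|\phi_k|^2dt\le Cr_k^2,\qquad k\ge m.
\end{align}
By \eqref{eq-low}, this holds with any $v\le u_k$ in place of $v_k$. Suppose then that $v_k>u_k$. The last term of \eqref{eq-cvF} lies between $0$ and $Cv^{-d/2}/n$. So $\CV_k(\sqrt{v_k})\le\CV_k(\sqrt{u_k})$ implies
\begin{align*}
\int\big\{(1-\kappa_{v_k})^2-(1-\kappa_{u_k})^2\big\}|\phi_k|^2dt\le Cr_k^2.
\end{align*}
The integrand is nonnegative, so we may restrict the integral to $u_k\|t\|^2\le1$. The claim follows.

\emph{Step 3: summing over scales.} Let $m_j=2^jm$ and $V_j=\{t:u_{m_j}\|t\|^2\le1\}$. Since $\phi_n\to\hat P$ pointwise,
\begin{align*}
\hat P-\hat f_0=(\phi_m1_{V_0}-\hat f_0)+\sum_{j\ge1}\phi_{m_j}1_{V_j\setminus V_{j-1}}+\sum_{j\ge0}(\phi_{m_{j+1}}-\phi_{m_j})1_{V_j}.
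\end{align*}
The expected squared $L^2$ norm of the first term is at most
\begin{align*}
\operatorname{vol}(V_0)/m+C\int(1-\kappa_u)^2|\hat f_0|^2dt\le Cr_m^2.
\end{align*}
On $\Omega_m$, the $j$th term of the first sum has norm at most $Cr_{m_j}$, by \eqref{eq-low}. Split the $j$th term of the second sum using \eqref{eq-cf}. Its drift part has norm at most $Cr_{m_j}$ on $\Omega_m$, by \eqref{eq-bias}. Its martingale part has expected squared norm at most $4\operatorname{vol}(V_j)/m_j\le Cr_{m_j}^2$.

Since $\gamma>d$, we have $\sum_jr_{m_j}\le Cr_m$. Hence $\E[\|p-f_0\|_21_{\Omega_m}]\le Cr_m$, and Markov's inequality finishes the proof.

\subsection{The Laplace and Gaussian kernels}

We prove Theorem~\ref{thm-kernels}. For the Laplace kernel we may rescale so that $\kappa(z)=1/(1+z)$. Formula \eqref{eq-S2} in the appendix, with $g=1$, has $I(z)=4z/(1+z)^2$ and gives $S_1(z)=1+1/z$. Thus $(1-\kappa)S_1=1$ identically, so $\Phi(1)=1$ and $\gamma=2$.

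For the Gaussian kernel, $W=1$ and $\omega(dx)=(a-1)x^{-a}dx$ on $(1,2)$. Since $\Phi$ increases, we only need to compare $\Phi(d/2)$ with one. In this subsection, $\Psi$ and $Q$ are therefore taken with $g=d/2$. By Lemma~\ref{lem-profile}, $\Psi=x^{-a}+\Theta$, where
\begin{align*}
\Theta=\sum_{j\ge1}Q^j(x^{-a}),\qquad Qf(x)=d\int_0^1r^{d+1}f(1+rx)\,dr.
\end{align*}
By \eqref{eq-Phi2}, $\gamma-d$ has the sign of
\begin{align*}
\tau_d-\int_1^2\Theta(x)\,dx,\qquad\text{where }\tau_d=\frac{2^{1-a}}{a-1}.
\end{align*}

\emph{Dimensions $d\le4$.} Suppose a smooth function $q\ge0$ satisfies
\begin{align}\label{eq-cert}
D(z):=(z-1)q'(z)+(d+2)q(z)-d\,q(z+1)\ge d\,z^{-a},\qquad z\ge1.
\end{align}
Put $\bar\Theta(x)=q(x+1)$. Multiplying \eqref{eq-cert} by $(z-1)^{d+1}$ and integrating from $z=1$ gives $\bar\Theta\ge Q(\bar\Theta+x^{-a})$. Iterating gives $\bar\Theta\ge\Theta$. So it suffices to find such a $q$ with $\int_2^3q<\tau_d$. We use the following functions.
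\begin{center}
\begin{tabular}{clll}
$d$&$q(z)$&$\int_2^3q$&$\tau_d$\\\hline
1&$z^{-3/2}/2$&$<0.13$&$>0.23$\\
2&$2z^{-2}/3$&$1/9$&$1/8$\\
3&$z^{-2}/5+z^{-3}/2$&$49/720<0.069$&$>0.070$\\
4&$(8z^{-2}+67z^{-3}+80z^{-4})/200$&$5399/129600$&$5400/129600$
\end{tabular}
\end{center}
It remains to check \eqref{eq-cert}. For $d=1$, $z^{5/2}D(z)\ge(z+3)/4\ge1$. For $d=2$,
\begin{align*}
z^3D(z)=\frac43\bigg\{1+\frac{z(2z+1)}{(z+1)^2}\bigg\}\ge\frac73.
\end{align*}
For $d=3$,
\begin{align*}
z^3D(z)=1.1+\frac{1.5}z+\frac{2.7z^2+1.5z+0.3}{(z+1)^3}\ge1.1+\frac{2.06}z\ge\frac3{\sqrt z}.
\end{align*}
For $d=4$, with $s=z-2\ge-1$,
\begin{align*}
200z^5(z+1)^4&\{D(z)-4z^{-4}\}\\
&=13z^6+z^5-6z^4-454z^3+381z^2+841z+320\\
&=662-699s+713s^2+1618s^3+784s^4+157s^5+13s^6.
\end{align*}
For $s\ge0$ this is positive, because the quadratic formed by the first three terms has no real root. For $-1\le s<0$, those three terms sum to at least $2074|s|^3$, and $784s^4\ge157|s|^5$. So it is positive there too.

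\emph{Dimensions $d\ge5$.} Let $R_1,R_2,\dots$ be independent $\mathrm{Beta}(d+2,1)$ variables, with mean $\vartheta=(d+2)/(d+3)$, and let $\rho=d/(d+2)$. Put $H_0=x$ and $H_j=1+R_jH_{j-1}$. Then $Q^j(x^{-a})=\rho^j\E[H_j^{-a}]$. The means $\ell_j(x)=\E[H_j]$ satisfy $\ell_0(x)=x$ and $\ell_j=1+\vartheta\ell_{j-1}$. Jensen's inequality gives
\begin{align}\label{eq-jensen}
\frac1{\tau_d}\int_1^2\Theta\ge\sum_{j\ge1}t_j,\qquad t_j=\Big(\frac\rho\vartheta\Big)^j\bigg\{\Big(\frac2{\ell_j(1)}\Big)^{a-1}-\Big(\frac2{\ell_j(2)}\Big)^{a-1}\bigg\}.
\end{align}
For $d\ge10$, Bernoulli's inequality gives
\begin{align*}
t_1&=\frac{d(d+3)}{(d+2)^2}\bigg\{\Big(\frac{2d+6}{2d+5}\Big)^{d/2+1}-\Big(\frac{2d+6}{3d+7}\Big)^{d/2+1}\bigg\}\\
&\ge0.9\,\{1.24-(26/37)^6\}>1.
\end{align*}
For $5\le d\le9$, the first terms, rounded down, are as follows.
\begin{center}
\begin{tabular}{c|cccc|c}
$d$&$t_1$&$t_2$&$t_3$&$t_4$&total\\\hline
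5&0.755&0.148&0.044&0.016&0.963\\
6&0.833&0.142&0.038&&1.013\\
7&0.898&0.131&&&1.029\\
8&0.952&0.118&&&1.070\\
9&0.996&0.104&&&1.100
\end{tabular}
\end{center}
This settles $d\ge6$. For $d=5$ we sharpen Jensen's inequality. For $H\ge1$, the function $f(r)=(1+rH)^{-9/2}$ has $f'''<0$ and $f''''>0$. The variable $R_j$ has variance $7/576$ and negative third central moment. Taylor's theorem at $\vartheta=7/8$ gives
\begin{align*}
\E[f(R_j)]\ge f(\vartheta)\Big(1+\frac{99}8\cdot\frac{64}{225}\cdot\frac7{576}\Big)>1.04\,f(\vartheta).
\end{align*}
Apply this conditionally on $H=H_{j-1}$, and then apply Jensen's inequality. Each $t_j$ in \eqref{eq-jensen} gains a factor $1.04$. As $1.04\times0.963>1$, the proof is complete.

\section{Discussion}\label{sec-conc}

With a prescribed bandwidth sequence, the analyst chooses how rough the posterior draws will be. Under cross-validation one might expect the data to make this choice. Theorems~\ref{thm-band} and~\ref{thm-limit} show that the kernel and the dimension make it. In the asymptotic formula \eqref{eq-AP}, the data affect only the amplitude $\chi^{-\gamma}$. The implicit prior thus has a fixed regularity and a random scale. When $\gamma>d$, Theorem~\ref{thm-rate} shows that this is enough to adapt over the whole range $0<\beta\le2$. With the Gaussian kernel in five or more dimensions, every predictive density is smooth, yet the limit has no density about which to make inferences.

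Several questions remain. If $\gamma=d$, we have shown that $P$ has no square integrable density, but not that it is singular. This case does not occur for the Gaussian kernel. The comparison argument uses the mixture representation of $K$, so it does not cover compactly supported kernels, and it does not treat other selectors such as likelihood cross-validation. Finally, Theorem~\ref{thm-rate} concerns contraction only. Calibration of predictive posteriors is a separate matter \citep{frazier2026}, and we make no claim about the coverage of credible sets.

\appendix

\section*{Appendix 1}

\begin{lemma}\label{lem-profile}
Assume \eqref{eq-assume}. For any $g\in(0,a)$, define $\Sigma$, $\Psi$ and $Q$ by \eqref{eq-profile} and \eqref{eq-Q}.
\begin{enumerate}[(i)]
\item $\Sigma$ is smooth, $\Sigma'>0$, $\Sigma(0+)=1$, and $\Sigma(x)\sim c_\Sigma x^g$ as $x\to\infty$ for some $c_\Sigma>0$. Also $|x\Sigma'|+|x^2\Sigma''|\le C\Sigma$, and \eqref{eq-wave} holds.
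\item $\Psi=x^{-a}+Q\Psi$, and $Q^j(1+x^{-a})\to0$ pointwise as $j\to\infty$.
\end{enumerate}
Moreover, $\Phi$ is continuous and strictly increasing on $(0,a)$, with $\Phi(0+)<1$ and $\Phi(a-)=\infty$.
\end{lemma}

\begin{proof}
For any $g>0$, a change of variables in \eqref{eq-S} gives
\begin{align}\label{eq-S2}
S_g(z)=\frac g{I(z)}\int_z^\infty I(r)\frac{dr}r,\qquad I(z)=\exp\bigg\{g\int_1^z(2\kappa(s)-1)\frac{ds}s\bigg\}.
\end{align}
Since $1-\kappa(s)\le s\E[W]$, we have $I(z)\sim cz^g$ at zero. Since $\kappa(\infty)=0$, we have $I(z)=z^{-g+o(1)}$ at infinity. So $S_g$ is finite, and it is asymptotic to a positive multiple of $z^{-g}$ at zero. By \eqref{eq-S}, it decreases strictly to one as $z\to\infty$. Differentiating \eqref{eq-S2} gives
\begin{align}\label{eq-ode}
S_g-g^{-1}zS_g'=1+2\kappa S_g,
\end{align}
and in particular $|zS_g'|\le2gS_g$.

Write $\Sigma(x)=\Gamma(a)^{-1}\int_0^\infty z^{a-1}e^{-z}S_g(z/x)\,dz$. As $g<a$, dominated convergence gives the two limits in (i) and $\Sigma'>0$. Evaluating \eqref{eq-ode} at $z/x$ and integrating against the same gamma density gives \eqref{eq-wave}. Differentiating instead the representation $\Sigma(x)=\Gamma(a)^{-1}\int_0^\infty(xz)^ae^{-xz}S_g(z)\,dz/z$ gives
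\begin{align*}
|x\Sigma'(x)|+|x^2\Sigma''(x)|\le C\Sigma(x/2)\le C\Sigma(x).
\end{align*}

By \eqref{eq-wave}, the derivative of $r\Sigma(xr^{1/g})$ in $r$ is $1+\cL_1\Sigma(xr^{1/g})$. Integrating over $r\in(0,1)$ gives $\Psi=x^{-a}+Q\Psi$. Next, $Q1=2g/(a+g)<1$. The function
\begin{align*}
x^aQ(x^{-a})=2\int_0^1\E_W\bigg[\Big(\frac{xr^{1/g}}{xr^{1/g}+W}\Big)^a\bigg]dr
\end{align*}
is bounded and tends to zero as $x\to0$. Hence $Q(x^{-a})\le x^{-a}/2+C$. Iterating these two bounds proves (ii).

Finally, by \eqref{eq-S}, $S_g(z)$ is continuous and strictly increasing in $g$, and it tends to one as $g\to0$. The integrand in the numerator of \eqref{eq-Phi} is integrable at infinity, and it is of exact order $z^{a-1-g}$ at zero. So $\Phi(g)$ is finite exactly when $g<a$. The claims about $\Phi$ follow from dominated and monotone convergence.
\end{proof}

\end{document}
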